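# Almost all languages of n-state NFAs have quasi-polynomial canonical RFSAs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments of Denis, Lemay and Terlutte suggest that a language drawn through a nondeterministic automaton has a canonical residual automaton (RFSA) much smaller than its minimal DFA. They also show that such observations depend on the random generator. Here we remove the generator. We fix an alphabet of $k\ge2$ letters and give the same weight to every language recognized by an NFA with $n$ states and an arbitrary set of initial states. We prove that there are $2^{(k-1)n^2+(4+o(1))\log_2^2n}$ such languages, and we describe almost all of them: one letter permutes the states along $(2+o(1))\log_2n$ cycles. For almost all these languages, the minimal DFA and the canonical RFSA both have $n^{(2+o(1))\log_2n}$ states. Under any assignment of characteristic samples, almost all of them require an example of length at least $n^{(2-o(1))\log_2n}$.

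*Keywords:* Grammatical inference; Residual languages; Nondeterministic automata; Asymptotic enumeration

## 1. Introduction

This paper asks what a typical language with a small nondeterministic automaton looks like. The question matters in grammatical inference, where classical algorithms are polynomial in the size of the minimal DFA [8]. Denis, Lemay and Terlutte [5,6] proposed Residual Finite State Automata (RFSAs) as more concise targets, and these were later used for query learning [2].

It is shown in [6], by adapting a construction of de la Higuera [10], that RFSAs are not polynomially characterizable over two or more letters. The counterexample consists of disjoint cycles of prime lengths. Against this worst case, [6] sets experiments which reveal two kinds of languages. Random DFAs give canonical RFSAs about as large as the minimal DFAs, whereas sparse random NFAs and random expressions give much smaller ones. The authors point out that none of these generators is more natural than the others.

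One of their experiments has no such bias: drawing a minimal DFA uniformly amounts to drawing a *language* uniformly among those of a given deterministic size (see [1] for their enumeration). We study the nondeterministic counterpart, the uniform distribution on the set $\mathcal N_k(n)$ of languages recognized by $n$-state NFAs over $k$ letters. As in [6], an NFA may have several initial states. This distribution differs from the uniform distribution on automata, which is degenerate [4,9].

Domaratzki, Kisman and Shallit [7] studied the number of such languages for automata with one initial state. Their bounds are $2^{(k-1)n^2}$ and $2^{kn^2}$, up to polynomial factors, and Lee and Shallit [14] single out this enumeration as a difficult problem. On typical sizes, the closest result is that of Carayol, Duchon, Koechlin and Nicaud [4]: a random DFA with one added transition has superpolynomial state complexity with non-negligible probability.

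For every fixed $k\ge2$, we will prove that
$$\log_2|\mathcal N_k(n)|=(k-1)n^2+(4+o(1))\log_2^2n .$$
Section 3 obtains this many languages from automata with cycles of coprime lengths. Sections 4 and 5 show that almost every language has an automaton in which one letter is a permutation. Section 6 deduces that the minimal DFA and the canonical RFSA almost always have $n^{(2+o(1))\log_2n}$ states, and that characteristic samples almost always have superpolynomial total length. The obstruction of [6,10] is therefore the typical situation for this distribution.

The plan of the proof, a rough structure followed by the elimination of exceptions, goes back to Kleitman and Rothschild [12]. Our templates are containers in the spirit of [13], and the threshold $2\log_2n$ is analogous to the one for cliques in random graphs [3].

## 2. Preliminaries

### 2.1. Automata, rows and columns

The alphabet $\Sigma$ has a fixed number $k\ge2$ of letters. An NFA is a tuple $A=\langle\Sigma,Q,I,F,\delta\rangle$ with $|Q|=n$ and $I,F\subseteq Q$. Its *rows* are $I$ and the sets $R(p,\sigma)=\delta(p,\sigma)$. Its *columns* are $F$ and the sets $C(\sigma,q)=\{p\mid q\in\delta(p,\sigma)\}$. Rows and columns are called *lines*. Reversing the automaton exchanges rows and columns, so every statement has a symmetric version.

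An NFA is *maximal* if adding any transition, initial state or final state changes its language. Every language of $\mathcal N_k(n)$ has a maximal automaton. The next lemma is a form of the saturation property of [5].

**Lemma 1.** *In a maximal NFA, if a state $p$ is outside a column $V$, then some set $\delta(I,u)$ contains $p$ and is disjoint from $V$. In particular, $p$ lies in a row disjoint from $V$.*

**Proof.** Let $V=C(\sigma,q)$, and suppose that every set $\delta(I,u)$ containing $p$ meets $V$. By induction on $u$, adding the transition $(p,\sigma,q)$ changes no set $\delta(I,u)$. This contradicts maximality. If $V=F$, make $p$ final instead. Finally, each $\delta(I,u)$ is a union of rows. □

### 2.2. Residual languages and characteristic samples

The *residual languages* of $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$. One is *prime* if it is not the union of those it strictly contains. The states of the minimal DFA correspond to the nonempty residual languages, and those of the canonical RFSA to the prime ones [5].

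A *sample* of $L$ is a finite set of words labelled according to $L$. Its size is their total length. A *characteristic assignment* gives each $L\in\mathcal N_k(n)$ a sample $\mathcal T(L)$, in such a way that no two distinct languages are each consistent with the sample of the other. The characteristic samples of any learning algorithm have this property [10].

### 2.3. Counting conventions

Logarithms are in base 2. We put $\lambda=\log n$ and $d=k-1$, and $H$ is the binary entropy function. We take $n$ large, and *almost all* means a proportion tending to 1. We use four standard facts.

- A binary relation on $n$ points has $2^{o(n)}$ distinct powers [15].
- There are $2^{O(\sqrt n)}$ partial injections on $n$ points up to isomorphism, since each is described by two integer partitions.
- A uniformly random binary relation on $n$ points has a nontrivial automorphism with probability $2^{-\Omega(n)}$. Indeed, at most $n^m$ permutations move $m$ points, and each is an automorphism with probability at most $2^{-mn/2}$.
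- Janson's inequality [11, Theorem 2.18]. Let $X$ count the members of a given family that are contained in a random set with independent elements. Then $\Pr(X=0)\le\exp(-(\mathbb EX)^2/\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of intersecting members, possibly equal, both contained in the random set.

## 3. Automata in which one letter is a permutation

Fix a letter $a$ and let $\Gamma=\Sigma\setminus\{a\}$. The symbols $b,b'$ always denote letters of $\Gamma$. A *cell* is a triple $(p,b,q)$, and the *table* of an automaton is the set of cells which are transitions. There are $2^{dn^2}$ tables, and a *random table* is a uniform one.

Suppose that $a$ acts as a permutation $\pi$. The *rectangle* of the word $a^tba^{t'}$ is $\pi^t(I)\times\{b\}\times\pi^{-t'}(F)$. The word is rejected exactly when its rectangle is *empty*, that is, contains no transition.

### 3.1. A lower bound

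**Proposition 1.** $|\mathcal N_k(n)|\ge2^{dn^2+(4-o(1))\lambda^2}$.

**Proof.** Fix $0<\varepsilon<1$ and let $m=\lfloor(2-\varepsilon)\lambda\rfloor$. Choose distinct primes $\ell_1,\dots,\ell_{m-1}$ among the $n^{1-o(1)}$ primes of $[n/4m,n/2m]$, and let $\ell_m=n-\sum_{i<m}\ell_i$. A positive integer at most $n$ has at most one prime factor above $\sqrt n$. So, when the other primes are fixed, at most one choice of $\ell_i$ divides $\ell_m$. Almost all choices thus give pairwise coprime numbers.

Let $\pi$ have cycles of these lengths. Put one initial state on each cycle, and one final state at distance $f_i$ after it. There are $n^{(2-o(1))m}$ choices for the set of pairs $(\ell_i,f_i)$.

The language determines this set. Indeed, $a^t$ is accepted when $t$ lies in one of the classes $f_i \bmod \ell_i$. By the Chinese remainder theorem, a residue class contained in none of them is not contained in their union. They are therefore the maximal residue classes of accepted exponents.

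Call *transversal* a set with one state on each cycle. Both $\pi^t(I)$ and $\pi^{-t'}(F)$ range over all transversals. Call a table *readable* if every cell lies in a rectangle whose other cells are all non-transitions. A readable table is determined by the language, as its non-transitions form the union of the rectangles of the rejected words.

It remains to show that almost all tables are readable. Fix a cell $(p,b,q)$, and fix $\ell=\lceil n/4m\rceil$ states on each cycle. Consider the rectangles through this cell whose other rows and columns are taken among the fixed states. Two of them which share $i$ further rows and $j$ further columns share $ij+i+j$ further cells. Since $ij\le m(i+j)/2$, Janson's inequality applies with
$$\frac{\bar\Delta}{(\mathbb EX)^2}\le\sum_{(i,j)\ne(0,0)}\Big(\frac{2m\,2^{m/2}}{\ell}\Big)^{i+j}\le n^{-\varepsilon/3}.$$
The cell fails with probability at most $\exp(-n^{\varepsilon/3})$. A union bound over the cells concludes, since $\varepsilon$ is arbitrary. □

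### 3.2. Standard automata

**Definition 1.** A maximal NFA is *standard* if some letter $a$ acts as a permutation $\pi$ and, for all $b,b'$:

- every $b$-line is a nonempty proper subset of $Q$;
- distinct states have distinct $b$-rows;
- $\pi^t(R(p,b))$ meets $C(b',q)$ for all $p,q,t$.

**Lemma 2.** *A standard automaton accepts every word with at least two letters from $\Gamma$. Each cell which is not a transition lies in an empty rectangle. Every cycle of $\pi$ meets both $I$ and $F$.*

**Proof.** The sets $I$ and $F$ are nonempty, since otherwise a missing transition could be added. After two letters from $\Gamma$, the set of reached states is $Q$ and remains so. Adding a cell can therefore only affect words $a^tba^{t'}$, and maximality gives the second assertion. The third follows because every $b$-line has a missing transition. □

**Proposition 2.** *Standard automata recognize at most $2^{dn^2+(4+o(1))\lambda^2}$ languages. For each $\varepsilon>0$ there is $c>0$ such that those with $|I|$ or $|F|$ outside $[(2-\varepsilon)\lambda,(2+\varepsilon)\lambda]$ recognize at most $2^{dn^2+(4-c)\lambda^2}$ languages.*

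**Proof.** We only use Lemma 2, which is symmetric. Fix $m_1=|I|\ge m_2=|F|$. Put $\lambda_1=\lambda+1$, $x=m_1/\lambda_1$, $y=m_2/\lambda_1$ and $\rho=x/y$.

Cut the cycles at the initial states, and record the length of each piece and whether it closes a cycle. This shows that there are at most $(2n)^{m_1}n^{m_2}\le2^{(x+y)\lambda_1^2}$ triples $(\pi,I,F)$ up to isomorphism. There are at most $m_2$ cycles, so $I$ and $F$ each have at most $n^{m_2}$ shifts.

Fix $b$. Some rectangle must be empty, so the number of automata is at most $2^{dn^2+\Phi\lambda_1^2}$, where
$$\Phi=x+y+\min(0,\,y(2-x)).$$
For $x\le2$ we have $\Phi=x+y\le 2x$. For $x\ge2$ we have $\Phi=y(\rho+3-\rho y)\le(\rho+3)^2/4\rho$. Hence, for $\rho\le8$, we have $\Phi\le4$, and $\Phi$ approaches 4 only when $(x,y)$ approaches $(2,2)$. For $\rho\ge8$ and $x\le3.9$, we have $\Phi\le3.9$.

Let now $\rho\ge8$ and $x\ge3.9$. We will find several empty rectangles with limited overlaps. Put $J=\lfloor\rho/6\rfloor$ and $\omega=0.255m_1+(4.2+\log J)m_2$.

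Let $X$ be a union of at most $J$ shifts of $I$. On a cycle with $s$ initial states, at most $Js^2$ rotations of these states meet $X$. Since $\log(1+s^2)\le s/4+4.2$, the number of distinct sets $\pi^t(I)\cap X$ is at most
$$\prod_{\text{cycles}}(1+Js^2)\le2^{m_1/4+(4.2+\log J)m_2}.$$
The probability that each of the $n$ random $b$-columns avoids such a set with more than $\omega$ elements is at most $2^{-0.005m_1n}$. There are at most $n^{m_1}$ sets $X$, so this event accounts for fewer than $2^{dn^2}$ automata.

In the other automata, since every $b$-column takes part in an empty rectangle, each $X$ admits an empty rectangle $S\times\{b\}\times T$ with $|S\cap X|\le\omega$. We can thus choose $J+1$ empty rectangles in succession, each having at most $\omega$ rows among those of its predecessors.

We bound the expected number of such sequences. Given the earlier rectangles, $S$ has at most $n^{m_2}$ choices. Consider a cycle with $t\ge1$ final states. At most $n$ rotations of them avoid the earlier columns, and these bring $m_1t$ new cells. At most $Jt^2\le m_1^2$ other rotations exist, and these bring at least $(m_1-\omega)t$ new cells. So each rectangle after the first contributes a factor at most
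$$n^{m_2}\big(n2^{-m_1}+m_1^22^{\omega-m_1}\big)^{m_2}\le2^{m_2(\lambda_1-0.74m_1+(4.2+\log J)m_2)}.$$
We may therefore replace $\Phi$ by
$$y(\rho+3+J)-My^2\le\frac{(\rho+3+J)^2}{4M},\qquad M=\rho+J(0.74\rho-4.2-\log J)>0 .$$

For fixed $J$ the right-hand side is convex in $\rho$, so it suffices to bound it at the endpoints. It is less than $3.9$ at $\rho=8$. At $\rho=6J$ with $J\ge2$, the same bound follows from $20J\ge14+9/J+15.6\log J$. At $\rho=6J+6$, it follows from $20J+12/J\ge29+15.6\log J$.

Summing over $a$, $m_1$ and $m_2$ proves both assertions. □

## 4. One letter has few transitions

Let $M_w=\{(p,q)\mid q\in\delta(p,w)\}$ and $\gamma=\lfloor\lambda/2\rfloor^{-1/4}$. A *template* is a family of relations $D_w\subseteq Q^2$, for $1\le|w|\le3$. Given a template, let $N_w$ be the set of pairs $(p,q)$ such that
$$|D_u(p,\cdot)\cap D_v(\cdot,q)|>\gamma n$$
for some factorization $w=uv$ into nonempty words. Let $U_w=D_w\setminus N_w$.

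**Lemma 3.** *There is a set of $2^{o(n^2)}$ templates such that every $n$-state NFA has one for which $|M_w\setminus D_w|$ and $|N_w\setminus M_w|$ are $O(\gamma n^2)$ for all $w$.*

**Proof.** Draw $m=\lfloor\lambda/2\rfloor$ states independently. For each $w$, group the rows of $M_w$ according to their traces on these states, and likewise the columns. This gives at most $\sqrt n$ classes of each sort.

Put $(p,q)$ in $D_w$ if $q$ belongs to a fraction at least $\gamma$ of the rows in the class of row $p$, and $p$ belongs to a fraction at least $\gamma$ of the columns in the class of column $q$. Such a template is described by $O(n^{3/2})$ bits, and $|M_w\setminus D_w|\le2\gamma n^2$.

Let $(p,q)\in N_w\setminus M_w$, with factorization $uv$. Row $p$ of $M_u$ and column $q$ of $M_v$ are disjoint, so all pairs taken from their two classes have disjoint traces. Yet the average intersection of such a pair has at least $\gamma^3n$ elements. Since $z(1-z)^m\le1/m$, the expected total size of the intersections of all pairs with disjoint traces is at most $n^3/m=\gamma^4n^3$. Hence the expected number of pairs $(p,q)$ is $O(\gamma n^2)$, and some draw works for all $w$. □

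Outside $U_w$, the template thus determines $M_w$ up to $o(n^2)$ errors. Define
$$f(p,w)=|U_w(p,\cdot)|\ \text{ if }|w|=3,\qquad f(p,w)=\min\Big(|U_w(p,\cdot)|,\sum_\sigma f(p,w\sigma)\Big)\ \text{ if }|w|=1,2 .$$
The *cost* of the row $(p,\sigma)$ is $f(p,\sigma)$. It is at most the *width* $|D_\sigma(p,\cdot)|$ of the row. Costs $g(w,q)$ and widths of columns are defined symmetrically.

**Lemma 4.** *The automata with a given template recognize at most $2^{\sum f(p,\sigma)+o(n^2)}$ languages. The same holds with column costs.*

**Proof.** For each $p$, the minima select a complete prefix code of nonempty words of length at most 3. The sets $\delta(p,w)$, for $w$ in this code, are described by their traces on $U_w$ and by the list of errors. Add $I$ and, for each state, the words of length at most 2 accepted from it. By induction on the length, these data determine the words accepted from every state. □

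**Proposition 3.** *For each $\varepsilon>0$ there is $c_0>0$ such that the $n$-state NFAs in which every letter labels more than $\varepsilon n^2$ transitions recognize at most $2^{(d-c_0)n^2}$ languages.*

**Proof.** Otherwise there is a sequence of templates, each accounting for at least $2^{(d-o(1))n^2}$ such languages. In this proof we divide costs, widths and numbers of lines by $n$. We pass to a subsequence on which the finitely many parameters below converge, and we omit $o(1)$ terms. By Lemma 4, the total cost of the rows is at least $d$, and so is that of the columns.

Since $N_w\setminus D_w$ has $o(n^2)$ pairs, its sections have $o(n)$ elements at all but $o(n)$ states. We ignore the lines of these $o(n)$ states. Let $c=1-\alpha$ be the largest cost of a column and $r=1-\alpha'$ the largest cost of a row. Primed symbols denote the symmetric quantities.

Take a column $(\kappa,q_0)$ of cost $c$, and let $C=D_\kappa(\cdot,q_0)$, so that $|C|\ge c$. Let $\Lambda_\sigma$ be the set of states $p$ such that $D_\sigma(p,\cdot)$ has at most $\gamma n$ elements in $C$. Let $\Lambda$ be the set of rows $(p,\sigma)$ with $p\in\Lambda_\sigma$. Then:

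(a) the rows of $\Lambda$ have width at most $\alpha$;

(b) almost all columns $(\sigma,q)$ with $q\in C$ have width at most $1-|\Lambda_\sigma|$;

(c) $X_\sigma=U_{\sigma\kappa}(\cdot,q_0)$ is included in $\Lambda_\sigma$, so that $|\Lambda|\ge c$.

We claim that $c=r=1$.

*At least three letters.* By symmetry, let $r\le c$. Summing the row costs gives
$$d\le c(1-c)+(k-c)r\le d-(1-c)(d-2c).$$
As $d\ge2$, this forces $c=1$, and then $r=1$.

*Two letters.* Here $c,r\ge1/2$. Choose $0\le\xi_\sigma\le g(\sigma\kappa,q_0)$ with sum $c$, and name the letters $0,1$ so that $\xi_0\le\xi_1$. Put $\zeta_\sigma=|\Lambda_\sigma|-\xi_\sigma\ge0$.

Let $Y_\sigma$ be the set of rows $(p,\sigma')$ with $(p,q_0)\in U_{\sigma'\sigma\kappa}$. Both $|X_\sigma|$ and $|Y_\sigma|$ are at least $\xi_\sigma$. The set $D_{\sigma\kappa}(\cdot,q_0)$ contains $X_\sigma$ and almost all of $Q\setminus\Lambda_\sigma$. So the two factorizations of $\sigma'\sigma\kappa$ give:

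(d) a row $(p,\sigma')\in Y_\sigma$ has width at most $\zeta_\sigma$, and $|D_{\sigma'\sigma}(p,\cdot)|\le\alpha$.

Put $v=\max(\alpha,\xi_0)\le1/2$, $\tau=v-\alpha$ and $\mu=\max(0,1-|\Lambda|)\le\alpha$. By the symmetric version of (b), rows cost at most $1-v'$, except for at most $2\alpha'$ rows which may cost $\tau'$ more. If $\mu>0$, then $\zeta_0+\zeta_1=\alpha-\mu$, so the rows of $Y_1$ cost at most $\alpha-\mu$. Hence
$$1\le(1+\mu)(1-v')+(1-\mu)\alpha-\xi_1\mu+2\alpha'\tau'.$$
Using $\xi_1=1-\alpha-\xi_0$ and $\xi_0\le v$, we obtain the first of the symmetric inequalities
$$\tau\le(1+\mu)(v-v')+2\alpha'\tau',\qquad\tau'\le(1+\mu')(v'-v)+2\alpha\tau .$$
Suppose for instance that $v\ge v'$. The second gives $v-v'+\tau'\le2\alpha\tau$, and then the first gives $\tau\le2\alpha(1+\alpha)\tau$. If $\tau>0$, then $\alpha<\xi_0\le c/2$, so $\alpha<1/3$, a contradiction. Thus $\tau=\tau'=0$, $\alpha=\alpha'$ and $\xi_0\le\alpha$.

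If $\alpha=1/2$, almost all lines cost $1/2$. By (d), $\zeta_1\ge1/2$, so $|\Lambda_1|\ge3/4$. This contradicts (b).

Let $0<\alpha<1/2$. By (a), $1\le1+(1-|\Lambda|)(c-\alpha)$, so $|\Lambda|=1-\mu$. Taking $\xi_1$ rows of $Y_1$ into account gives
$$1\le1-\mu(\alpha-\xi_0)-\xi_1\zeta_0 .$$
Hence $\zeta_0=0$, $\mu(\alpha-\xi_0)=0$, and all the bounds used are attained almost everywhere. That is, these $\xi_1$ rows lie in $\Lambda$ and cost $\zeta_1$, the other rows of $\Lambda$ cost $\alpha$, and the remaining rows cost $c$. There are two alternatives.

1. $\xi_0=0$. Then $\mu=0$, $|\Lambda_1|=1$ and $\zeta_1=\alpha$.
2. $\xi_0>0$. The rows of $Y_0$ cost 0. So $\zeta_1=0$, $\mu=\xi_0=\alpha$, and almost all of $Y_0$ lies in $Y_1$.

In both cases fewer than $c$ rows cost 0. By symmetry, fewer than $c$ columns cost 0. By (b), this excludes the first alternative, on both sides. So $|\Lambda|=c$, and $1+\alpha$ columns cost $c$.

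For each such column $(\sigma,q)$, at least $c$ rows $(p,\sigma')$ satisfy $(p,q)\in U_{\sigma'\sigma}$. These rows have width at most $\alpha$, so they make up almost all of $\Lambda$. By double counting, almost every row $(p,\sigma')\in\Lambda$ satisfies $\sum_\sigma|U_{\sigma'\sigma}(p,\cdot)|\ge1+\alpha$. By (d), this sum is at most $2\alpha$ on $Y_0\cap Y_1$. This contradiction proves the claim.

By (a) and (c), there are now $r_\sigma$ rows and $c_\sigma$ columns of width 0 for each letter $\sigma$, with $\sum r_\sigma=\sum c_\sigma=1$. The total width is at least $d$, so
$$d\le\sum_\sigma(1-r_\sigma)(1-c_\sigma)=d-1+\sum_\sigma r_\sigma c_\sigma .$$
Some $r_\sigma$ therefore equals 1. This letter labels $o(n^2)$ transitions, a contradiction. □

## 5. The sparse letter is a permutation

Call a family of automata *negligible* if it recognizes at most $2^{dn^2+o(\lambda^2)}$ languages. This section proves the following statement.

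**Proposition 4.** *The maximal automata which are not standard form a negligible family.*

We choose small constants $\theta\gg\beta\gg\varepsilon$, each in terms of $k$ and of the preceding ones. By Proposition 3, we may consider maximal automata in which a fixed letter $a$ labels at most $\varepsilon n^2$ transitions.

### 5.1. There are boundedly many exceptional states

**Definition 2.** A *flaw* is a set $\{p,q\}$ of one or two states such that, in the automaton or in its reversal, one of the following holds for some $b,b'$:

1. $|R(p,b)|<0.4n$;
2. $p\ne q$ and $|R(p,b)\cup R(q,b)|<0.7n$;
3. some set $\delta(R(p,b),a^t)$ has at least $n/10$ elements and is disjoint from $C(b',q)$.

Let $B$ be the union of a maximal family of disjoint flaws. Put $s=|B|$ and $K=Q\setminus B$. The *exceptional lines* are $I$, $F$ and the lines of the states of $B$. As $K$ contains no flaw, every $b$-row of $K$ meets every $b'$-column of $K$.

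There is a constant $\eta>0$ such that, whatever the $a$-transitions,
$$\text{at most }2^{dn^2-\eta sn}\text{ tables give }|B|=s. \tag{1}$$
Indeed, select $j=\min(\lceil s/12\rceil,\lfloor n/100\rfloor)$ disjoint flaws of the same type and orientation, in $n^{O(j)}$ ways. For the first two types, apply Chernoff's bound to independent rows. For the third, condition on the rows of the selected states. Each of the $j$ columns must then avoid one of $2^{o(n)}$ sets, each containing at least $0.08n$ unselected states.

Let $W$ be the set of $q\in K$ for which no $p\in K$ has $R(p,a)\cap K=\{q\}$, and let $w=|W|$. Choose such a $p$ for each $q\in K\setminus W$, and let $W_0$ consist of the $w$ states of $K$ not chosen. Define $w'$ and $W_0'$ symmetrically. Put $E=B\cup W_0\cup W_0'$ and $e=s+w+w'+1$.

A state outside $E$ has exactly one $a$-successor and one $a$-predecessor in $K$. The $a$-transitions inside $Q\setminus E$ form a partial injection $\varphi$, made of cycles and at most $e$ paths. At most $2e$ further $a$-transitions join $Q\setminus E$ and $K\cap E$. So, up to isomorphism,
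$$B,\ E\text{ and the }a\text{-transitions inside }K\text{ take }O(\sqrt n+e\lambda)+e^2\text{ bits}. \tag{2}$$
In particular, everything except the cells of $K\times\Gamma\times K$ is described by $O(en)$ bits.

**Lemma 5.** *Outside a negligible family, $e\le3\beta n$ and $e=O(s+1)$.*

**Proof.** The $a$-transitions take at most $H(\varepsilon)n^2$ bits, so (1) lets us assume that $s\le\beta^2n$.

Let $p\in W$ and $q\in K$. By Lemma 1, $p\notin C(b,q)$ exactly when $p$ lies in a row disjoint from this column. That row is exceptional, or it is the $a$-row of a state of $W_0$ and has at least two elements in $K$. In the latter case it avoids at most $0.3n$ $b$-columns, since $K$ has no flaw.

Instead of the $dw|K|$ cells concerned, we may list the columns avoided by each of these rows. This takes $dwH(0.3)n+O((s+1)n)$ bits. As $H(0.3)<0.89$, we save at least $wn/10-O((s+1)n)$ bits, and the same holds for $w'$.

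Comparison with $H(\varepsilon)n^2$ gives $w,w'\le\beta n$. Then $e^2\le3\beta en$, and comparison with (2) gives $w,w'=O(s+1)$. □

**Lemma 6.** *Outside a negligible family, the following hold for all $Y,Y'\subseteq Q$.*

1. *If there is no $b$-transition from $Y$ to $Y'$, then $|Y||Y'|=O(en)$.*
2. *If $Y\times Y'\subseteq M_{a^iba^j}$, then $|Y||Y'|=O(ten)$, where $t=\max(i,j)+1$.*

**Proof.** It suffices to describe $|Y||Y'|-O(ten)$ cells of $K\times\Gamma\times K$ with $O(ten)$ bits, taking $t=1$ in the first case. There, the sets $Y$ and $Y'$ are such a description.

In the second case we may suppose that $te\le n/100$. For $|l|\le t$, the map $\varphi^l$ is defined at all but $3te$ states. Consider the cells $(y,b,r)$ with $y\in\varphi^i(Y)$ and $r\in\varphi^{-j}(Y')$. Leave out the $O(tn)$ cells with $r=\varphi^{-l}(y)$ for some $0\le l\le t$.

Call such a cell *explained* if, for some exceptional row $U$ and some $l<t$, the set $\delta(U,a^l)$ contains $y$ and avoids $C(b,r)$, or if the symmetric condition holds. Explained cells are not transitions, and they are described by $O(te)$ lists of $n$ bits. We show that all the other cells considered are transitions.

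Otherwise add one of them. By maximality a new word is accepted. Take an accepting path for it which uses the new transition as few times as possible, and consider one such use.

Go back from $y$ as long as the path follows $\varphi$, and suppose that this stops after $l<i$ steps. Then $\varphi^{-l}(y)$ is entered through a row $U$ which is exceptional or is a $b'$-row of $K$. It is not entered by the new transition, since $\varphi^{-l}(y)\ne r$. The set $\delta(U,a^l)$ meets $C(b,r)$: in the first case because the cell is not explained, and in the second because $K$ has no flaw. The path can thus be rerouted to $r$ with fewer uses of the new transition, which is impossible.

So the path follows $\varphi$ for $i$ steps before $y$ and, symmetrically, for $j$ steps after $r$. This part goes from $Y$ to $Y'$ with label $a^iba^j$. It can be replaced by old transitions, a contradiction. □

**Lemma 7.** *Outside a negligible family, $e=O(1)$.*

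**Proof.** Call a line *thin* if it has at most $\theta n$ elements. Let $P$ be the set of states whose $a$-row is not thin, and $P'$ the set of those whose $a$-column is not thin. Both are included in $B$. Put $h=|P|+|P'|$, and suppose by symmetry that $|P|\ge h/2$.

Fix $b$. Lemma 6, applied to $ab$, $ba$, $baa$, $aba$ and $aab$, shows that:

- the $b$-rows of $P'$ are thin;
- the $b$-columns of $P$ and of its $a$-predecessors are thin;
- no $b$-transition goes from $P'$ to $P$;
- $P\cap P'=\emptyset$, because each state of $P$ has an $a$-successor in $K$.

In particular, the $b$-rows of $P'$ and the $b$-columns of $P$ are $h$ thin lines of the table. Let $g$ be the number of thin rows, other than $I$, which meet $P$. Each gives a further thin line of the table: the row itself if its letter is in $\Gamma$, and the $b$-column of its state if its letter is $a$.

If $g\ge|P|/2$, the table has at least $5h/4$ thin lines. Otherwise, describe the cells of $P\times\{b\}\times K$ through Lemma 1, by listing the columns avoided by each row which meets $P$. The thin rows take at most $(g+1)n$ bits. The other relevant rows are exceptional, and by Lemma 6 each avoids at most $\theta n$ columns.

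In both cases we save at least $(5h/4-1)n-\Delta$ bits on the table, where $\Delta=O(H(\theta)+\beta)(s+1)n$. Averaging this bound and (1), with weights $4/5$ and $1/5$, gives a saving of at least $(h-1+\eta s/5)n-\Delta$.

By (2), the rest of the automaton takes $(h+2)n+O(\Delta)$ bits up to isomorphism. The total is at most $dn^2+3n-\eta sn/5+O(\Delta)$. For small $\theta$ and $\beta$, this is less than $dn^2$ once $s$ exceeds a constant. □

### 5.2. Sources and sinks

Suppose from now on that Proposition 4 is false. Then, for some $c>0$ and infinitely many $n$, the non-standard automata satisfying Lemmas 5–7 recognize at least $2^{dn^2+c\lambda^2}$ languages. This remains true, with a smaller $c$, if we remove a negligible family, or if we split the automata into $n^{O(1)}$ classes and keep the class with the most languages.

Passing to a subsequence, we may thus assume that the size of each exceptional line depends only on $n$ and is of one of three kinds:

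- *bounded*;
- *medium*, that is, $o(n)$ and tending to infinity;
- *large*, that is, $\Omega(n)$.

A line is *small* if it is bounded or medium, and *co-small* if its complement has size $o(n)$. The $a$-lines of $K$ are bounded and its $b$-lines are large.

A *source* is a state with an unbounded $a$-row, and a *sink* is a state with an unbounded $a$-column. Let $h$ be the number of sources plus the number of sinks. Ancestors and descendants refer to $a$-paths, including the empty one. Lemma 6 has two consequences.

**(D1)** *The descendants of a sink have small $b$-rows and belong to $B$. In particular, none is a source. The symmetric statement holds for the ancestors of a source.*

Indeed, Lemma 6 gives this up to distance $|B|$, so no descendant lies further away.

**(D2)** *No $b$-transition goes from a descendant of a sink to an ancestor of a source, unless the $a$-column of this sink and the $a$-row of this source are both medium.*

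The *free lines* are $I$, $F$ and the lines with a letter in $\Gamma$. The *variable lines* are the free lines and the $h$ unbounded $a$-lines. The *frame* consists of the positions of the sources and sinks and of the $a$-transitions outside variable lines. It is a partial injection with $n-O(1)$ arcs, together with $O(1)$ further transitions. So there are $n!\,n^{O(1)}$ frames, and $2^{o(n)}$ up to isomorphism. Given the frame, the variable lines take at most $dn^2+(h+2)n$ bits.

**Lemma 8.** *Suppose that $h+2$ variable lines, called special, are small or co-small. Call the other variable lines generic. Outside a negligible family, the following statements and their symmetric versions hold.*

1. *Any family of generic rows, of size at most a given constant, shows each pattern of membership at $\Omega(n)$ states. In particular, no generic line is small or co-small.*
2. *If $U$ is a generic row and $V$ a generic column, then $\delta(U,a^l)$ meets $V$ for $l\le|B|$, and for all $l$ if $a$ is a permutation.*
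3. *No generic free row contains an ancestor of a source whose $a$-row is generic.*

*Moreover, the automata in which each special line is bounded or has a bounded complement form a negligible family.*

**Proof.** The frame and the special lines take $o(n)$ bits up to isomorphism, and $dn^2+O(1)$ bits remain. We may therefore exclude any event of probability $2^{-\Omega(n)}$ for these remaining bits. This gives the first two statements.

For the third, let a generic free row $U$ contain $z$, and let $p\in\delta(z,a^i)$ be such a source, with $i\le|B|$. Suppose that $y\in\varphi^{-i-1}(R(p,a))$ is outside $U$. By the symmetric version of Lemma 1, some word is accepted from $y$ and from no state of $U$.

An accepting path from $y$ cannot follow $\varphi$ for $i+1$ steps, since the word would then be accepted from $z$. So, after $l\le i$ steps, it ends or leaves $\varphi$ through a free or exceptional column $V$. This column contains $\varphi^l(y)$ and avoids $\delta(U,a^l)$. By the first two statements, $V$ is small. There are boundedly many such columns, and hence $o(n)$ such states $y$. Thus $U$ contains all but $o(n)$ elements of $\varphi^{-i-1}(R(p,a))$, an event of probability $2^{-\Omega(n)}$.

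Finally, fix $b$ and consider the $n-O(1)$ states whose $b$-row and $b$-column are generic. Every automorphism preserves this set, and we may assume that the $b$-transitions inside it have no nontrivial automorphism. The automaton then has $O(1)$ automorphisms. If the special lines have only $n^{O(1)}$ possibilities, there are $n!\,n^{O(1)}2^{dn^2}$ labelled automata, and therefore $n^{O(1)}2^{dn^2}$ up to isomorphism. □

Fix $b_0\in\Gamma$. The $b_0$-rows of the sinks and the $b_0$-columns of the sources are $h$ small lines, which we call *forced*. To apply Lemma 8 we need two more lines. Each source $p$ provides a *source line*, as follows.

- **(S1)** If $p$ lies in a bounded free row, take that row.
- **(S2)** Otherwise, if $p$ lies in a bounded row $R(z,a)$, take $C(b_0,z)$. It is small by (D1).
- **(S3)** Otherwise, take $R(p,b_0)$. It is co-small by Lemma 1, because each unbounded exceptional row avoids only $o(n)$ $b_0$-columns, by Lemma 6.

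*Sink lines* are defined symmetrically. Lines of types (S2) and (S3) are never forced. If at most one $a$-line is medium, (D2) shows that no source line or sink line is forced, and that no line is both.

### 5.3. Long paths need a bounded starting row

Let $E^*$ consist of $E$ and of the elements of its bounded $a$-lines. A state outside $E^*$ has a single $a$-successor apart from sinks, and a single $a$-predecessor apart from sources. These states form *isolated cycles* and boundedly many paths, called *chains*.

After a further splitting, each chain is either bounded or *long*, its length tending to infinity. By (D1), an $a$-cycle which meets a chain contains all of it.

**Lemma 9.** *Suppose that some long chain lies on no $a$-cycle. Outside a negligible family, some bounded free row contains no source, and some bounded free column contains no sink.*

**Proof.** Suppose that every bounded free row contains a source. Choose a long chain $y_1,y_2,\dots$ lying on no cycle and having no other such chain among its ancestors. Let $T$ be a constant larger than the number of states in $E^*$ and in the bounded chains. No sink is an ancestor of $y_1$, so the set $X=\{z\mid y_1\in\delta(z,a^T)\}$ is bounded.

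Fix a large constant $J$. For each $z\in X$ there are distinct states $x_1^z,\dots,x_J^z$ such that
$$x_j^z\in\delta(z,a^{T+j-1})\setminus\{y_j\}.$$
To see this, take a path of length $T$ from $z$ to $y_1$. If it meets a long chain before $y_1$, that chain lies on a long cycle, which we follow instead. Otherwise the path repeats a state. Removing a closed part of length $l$ then lets us take $x_j^z=y_{j+l}$.

All but $o(n)$ $b_0$-columns meet every set $\delta(U,a^l)$ with $U$ an unbounded row and $l<T+J$. This follows from Lemma 6 for exceptional rows, and from the absence of flaws for the others. Let $V$ be such a column. Let $j\le J$ be such that $y_j$ lies in no bounded free row, which excludes boundedly many $j$.

Suppose that $y_j\notin V$. By Lemma 1, $y_j$ lies in a set $\delta(U,a^t)$ disjoint from $V$, where $U$ is a free row. This row is unbounded or contains a source, so the choice of $V$ and $j$ gives $t\ge T+J$. For the same reason, the $a$-path from $U$ to $y_j$ does not enter the chain from a source. It therefore passes through some $z\in X$, $T+j-1$ steps before its end, and $x_j^z\notin V$.

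So all but $o(n)$ $b_0$-columns omit a fixed pattern on the set $\{y_j\}\cup\{x_j^z\mid z\in X\}$. These sets have at most $|X|+1$ elements, and each state lies in at most $|X|+1$ of them. Hence $\Omega(J)$ of them are disjoint. This saves $\Omega(Jn)$ bits on the table, with a constant independent of $J$. The rest of the automaton takes $O(n)$ bits up to isomorphism, so the family is negligible for large $J$. The statement on columns is symmetric. □

We call the lines given by Lemma 9 the *starting row* and the *starting column*.

### 5.4. Proof of Proposition 4

*Case 1: every long chain lies on an $a$-cycle.* A large set has $\Omega(n)$ states on the isolated cycles or on one long chain. It therefore remains large under all powers of $a$, uniformly.

Call a set *flooded* if it contains $\delta(U,a^t)$ for some large row $U$ and some $t$. The image of a flooded set under any letter is flooded. Only boundedly many $b_0$-columns avoid a flooded set: as in the proof of (1), $j$ such columns save $\Omega(jn)$ bits, which is negligible for a large constant $j$.

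If $I$ were large, all sets $\delta(I,u)$ would be flooded. By Lemma 1, almost all $b_0$-columns would equal $Q$, contrary to Lemma 6 with $i=j=0$. So $I$ is small, and symmetrically so is $F$. We apply Lemma 8 to $I$, $F$ and the forced lines. In particular, no $a$-line is medium.

If there is a source $p$, its source line is special and not forced, so it is $I$. Then $p\in I$, and all rows of $p$ are generic. So $\delta(I,u)$ is flooded for every nonempty $u$, and almost all $b_0$-columns contain $Q\setminus I$. This again contradicts Lemma 6. Thus there is no source and, symmetrically, no sink.

A row which avoids a $b_0$-column is now $I$ or an $a$-row. Each state $q$ lies in boundedly many such rows. Suppose that none of them equals $\{q\}$, and choose another element in each. By Lemma 1, every $b_0$-column containing the chosen elements contains $q$, contrary to Lemma 8(1).

So every singleton is $I$ or an $a$-row and, symmetrically, every singleton is $F$ or an $a$-column. If $a$ is not a permutation, then $I$ and $F$ are singletons, and the family is negligible by Lemma 8. If $a$ is a permutation, Lemma 8 shows that the automaton is standard. Both outcomes contradict our assumption.

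*Case 2: some long chain lies on no $a$-cycle.* Suppose first that two $a$-lines are medium. We apply Lemma 8 to them and to the forced lines. No other $a$-line is medium, and every small or co-small free line is forced.

In particular the starting row and column are forced, so there are a sink and a source. Every source line is of type (S1) and is the row of a sink. By (D2), every source has a medium $a$-row. Symmetrically, every sink has a medium $a$-column. So there is exactly one source and one sink, and the only forced row contains the source. It cannot be the starting row, a contradiction.

Hence at most one $a$-line is medium. Take a source line if there is a source, and the starting column otherwise. Take a sink line if there is a sink, and the starting row otherwise. These two lines are distinct and not forced. We apply Lemma 8 to them and to the forced lines. All unbounded $a$-lines are then generic.

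By Lemma 8(3), the $b_0$-column of an ancestor of a source contains only states whose $b_0$-row is special, so it is bounded. With the symmetric statement, this shows that all small special lines are bounded. Every small line is therefore bounded.

Consider finally a line $R(p,b_0)$ of type (S3). Every row containing $p$ is generic or co-small, and so meets every generic column. By Lemma 1, $R(p,b_0)$ has a bounded complement. The same holds for the symmetric sink lines. By Lemma 8 the family is negligible, which is the final contradiction. □

## 6. Typical languages have no polynomial characteristic samples

Propositions 1, 2 and 4 give the number of languages.

**Theorem 1.** *For every fixed $k\ge2$,*
$$|\mathcal N_k(n)|=2^{(k-1)n^2+(4+o(1))\log^2n}.$$

The upper bound also applies to automata with one initial state. The lower bound of [7] is thus tight up to a factor $n^{O(\log n)}$.

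**Theorem 2.** *Fix $k\ge2$ and $\gamma>0$. Almost every $L\in\mathcal N_k(n)$ has the following properties.*

1. *$L$ has a standard automaton whose numbers of initial states, final states and $a$-cycles lie between $(2-\gamma)\log n$ and $(2+\gamma)\log n$.*
2. *$L$ contains every word outside $a^*$ of length at most $n^{(2-\gamma)\log n}$.*
3. *$L$ has at least $n^{(2-\gamma)\log n}$ prime residual languages, and at most $n^{(2+\gamma)\log n}$ residual languages.*

**Proof.** It suffices to prove this with $O(\gamma)$ in place of $\gamma$. Take $\varepsilon\ll\gamma$. By Propositions 1, 2 and 4, almost every $L$ has a standard automaton with $|I|$ and $|F|$ within $\varepsilon\lambda$ of $2\lambda$.

There are at most $2^{(4+O(\varepsilon))\lambda^2}$ choices of $(a,\pi,I,F)$ up to isomorphism. The order $N$ of $\pi$ is at most $n^{|F|}\le2^{(2+\varepsilon)\lambda^2}$. In a random table, a given rectangle is empty with probability at most $2^{-(4-O(\varepsilon))\lambda^2}$.

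At most $d\,2^{(4-2\gamma)\lambda^2}$ words $a^tba^{t'}$ have length at most $2^{(2-\gamma)\lambda^2}$. So at most $2^{dn^2+(4-2\gamma+O(\varepsilon))\lambda^2}$ of these languages reject one of them. With Theorem 1 and Lemma 2, this proves the second property.

Some word $a^tba^{t'}$ with $t,t'<N$ is rejected. Hence $2N\ge2^{(2-\gamma)\lambda^2}$. If $\pi$ has $m$ cycles, then $N\le n^m$ and $m\le|F|$, which proves the first property.

Let $Z$ be the number of rejected words $a^tba^{t'}$ with $t,t'<N$. Its expectation for a random table is at most $2^{O(\varepsilon)\lambda^2}$. By Markov's inequality and the same comparison with Theorem 1, $Z\le2^{\gamma\lambda^2}$ for almost every $L$.

Words of $a^*$ define at most $N$ residual languages. A word $a^tba^{t'}$ defines $\Sigma^*$, unless $a^tb$ is a prefix of a rejected word. Words with two letters from $\Gamma$ define $\Sigma^*$. So there are at most $N+NZ+1$ residual languages.

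It remains to show that the languages $L_t=(a^t)^{-1}L$, for $0\le t<N$, are distinct and prime. Each is nonempty and misses a word with one letter from $\Gamma$. A residual language defined by a word outside $a^*$ contains all such words, so it is not included in $L_t$.

Suppose that $L_{t+u}\subseteq L_t$. Taking residuals by powers of $a$ extends this inclusion to every $t$, and iterating it $N$ times turns it into an equality. The set of empty rectangles is then invariant when $\pi^u$ is applied to their rows. By Lemma 2, $R(\pi^u(p),b)=R(p,b)$ for every $p$. Distinct states have distinct rows, so $N$ divides $u$.

The $L_t$ are therefore distinct, and none strictly contains another residual language. They are prime. □

**Corollary 1.** *Fix $k\ge2$ and $\gamma>0$. For any characteristic assignments $\mathcal T$ on the sets $\mathcal N_k(n)$, the sample $\mathcal T(L)$ of almost every $L$ contains a word of length greater than $n^{(2-\gamma)\log n}$.*

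**Proof.** For a language as in Theorem 2, the labels of all words up to this length are determined by $(a,\pi,I,F)$. There are $2^{O(\lambda^2)}$ such labellings. Two languages with the same labelling cannot both have samples made only of these words. So only $2^{O(\lambda^2)}$ of these languages have such a sample. □

This bound concerns the length of the examples, not their number, and it does not depend on the representation or the running time of the learner. Conversely, DFA inference has characteristic samples polynomial in the size of the minimal DFA [8], which here means $n^{O(\log n)}$. On almost all of $\mathcal N_k(n)$, its sample size is therefore optimal up to a polynomial.

## 7. Conclusion

When all languages of $n$-state NFAs are given the same weight, nondeterminism almost always saves a superpolynomial number of states, but residual automata retain little of this saving. The sizes of the canonical RFSA and of the minimal DFA have asymptotically equal logarithms. In this logarithmic sense, typical languages are of the first kind described in [6], although they are defined through nondeterministic automata. This does not contradict the experiments of [6], which concern a sparse generator. It shows that their outcome does not follow from nondeterminism alone.

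The explanation is a balance. Each additional cycle, with its final state, multiplies the number of languages by about $n^2$. The table can still be read from the language until there are about $2\log n$ cycles. Almost all languages lie at this limit, where the words that reveal the table are very long.

Our description of typical languages uses the freedom to have several initial states. It also leaves open the $o(\log^2n)$ term in Theorem 1 and the exact proportion of residual languages which are prime.
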